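# Clipped Matrix Completion at Any Clipping Rate: Recovery from Unknown Value-Dependent Deficits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the completion of a low-rank matrix when the chance of reading an entry depends on its value, as it does under a ceiling. We prove that polynomial-time recovery is possible as soon as the readable entries form a well-connected bipartite graph. The factor vectors need only be independent, bounded, and of bounded Fisher information. Their laws may differ and are unknown, so the result covers a small random perturbation of every bounded low-rank matrix. The clipping rate may be arbitrarily close to one. More generally, the mechanism that hides values may be unknown, discontinuous, different for each entry, and zero on most of the range. For an $n\times n$ matrix, $K^{O(1)}n\log n$ observations suffice, where $K$ bounds the rank and the other parameters. Recovery is exact without noise, and has the parametric rate, up to a factor $K^{O(1)}$, for Tobit data and discrete ratings. Trace-norm minimization fails under these hypotheses. We use a new convex regularizer, which finds the row space by testing in which directions the rows can be moved without breaking the relations seen in the data.

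## 1 Introduction

### 1.1 Ceiling effects

An instrument with a ceiling $C$ reports $\min\{t,C\}$ in place of $t$. Rating scales and saturating sensors behave in this way. The lost values are systematically different from the retained ones, so restoring them requires extrapolation. Teshima, Xu, Sato and Sugiyama (2019) asked when low rank makes this extrapolation possible, and named the problem *clipped matrix completion* (CMC).

### 1.2 Our problem

Let $M=UV^\top\in\mathbb R^{n_1\times n_2}$, so that $M_{ik}=u_i\cdot v_k$ with $u_i,v_k\in\mathbb R^r$. In CMC, each value $\min\{M_{ik},C\}$ is revealed with probability $p$, and all of $M$ is to be recovered.

We treat a broader problem. Entry $(i,k)$ is read with probability $p\,\pi_{ik}(M_{ik})$, for unknown functions $\pi_{ik}$, and the reading may be noisy or discrete. Discarding the clipped readings turns CMC into the case $\pi_{ik}(t)=\mathbb 1\{t<C\}$.

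**Limitations of existing guarantees.**

1. The exact recovery theorem of Teshima et al. needs light clipping. Test their condition $\rho_{\rm op}<1/4$ on a matrix whose only nonzero row is a right singular vector of $M$. It forces the entries above the ceiling in any row to carry less than $1/(16r)$ of that vector's squared norm.
2. Their error bound for the double trace-norm estimator controls the clipped matrix. The part above the ceiling is small by assumption.
3. Consistency results for value-dependent sampling assume that every value can be observed (Bhattacharya and Chatterjee 2022). Bounds for binary data grow exponentially with $\|M\|_\infty$ (Davenport et al. 2014).

### 1.3 Our contribution and approach

**1) Connectivity suffices (Section 2).** For factors with smooth laws, the only condition we place on the realized deficit is a quantitative form of connectivity. Connectivity is also necessary for identifiability. The theorem includes discrete data under a ceiling, which Teshima et al. left as future work.

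**2) A convex regularizer that extrapolates (Sections 3 and 4).** Many simple relations fit the readable entries, and some of them extrapolate wrongly. We do not try to select the correct one. We look for the directions in which the rows can move while *all* of the relations remain valid, and prove that these directions form the row space of $M$.

The exponents in our bounds are absolute but large. The result establishes polynomial complexity. We do not claim a practical algorithm or an optimal dependence on $r$.

### 1.4 Additional notation

Put $n=\min(n_1,n_2)$, $N=n_1+n_2$ and
$$\eta=\sqrt{\frac{\log N}{pn}}.$$
One parameter $K\ge\max(2,r)$ bounds everything else. We write $a\lesssim b$ if $a\le K^cb$ for an absolute constant $c$.

The symbol $\operatorname{av}$ denotes the average over the indicated indices, and over $(i,k)$ if none is indicated. The Euclidean norm is $|\cdot|$. An unmarked $\|\cdot\|$ is a root mean square:

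- $\|z\|^2=\operatorname{av}_kz_k^2$ for $z\in\mathbb R^{n_2}$;
- $\|X\|^2=\operatorname{av}X_{ik}^2$ for an $n_1\times n_2$ matrix;
- $\|a\|^2=\operatorname{av}_i|a_i|^2$ for a factor matrix with rows $a_i\in\mathbb R^r$.

We write $z^\perp$ for the component of $z$ orthogonal to the columns of $V$, and $\|X\|_{\rm sp}=\|X\|_{\rm op}/\sqrt{n_1n_2}$. The max-norm $\|X\|_{\max}$ is the minimum of $\max_i|P_i|\max_k|Q_k|$ over factorizations $X=PQ^\top$. With $\odot$ the entrywise product, it satisfies
$$\|X\|_\infty\le\|X\|_{\max},\qquad \|X\odot X\|_{\max}\le\|X\|_{\max}^2,\qquad |\operatorname{av}H_{ik}X_{ik}|\le\|H\|_{\rm sp}\|X\|_{\max}.\tag{1}$$

## 2 Feasibility of the problem

### 2.1 Definitions and intuition

**Def. 1 (Regular vector).** A random vector $v\in\mathbb R^r$ is *$K$-regular* if $|v|\le K$ and its Fisher information is at most $K^2$. The latter means that there is a function $s:\mathbb R^r\to\mathbb R^r$, the score, with $\mathbb E|s(v)|^2\le K^2$ and
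$$\mathbb E[s(v)F(v)]=\mathbb E[\nabla F(v)]\quad\text{for every smooth }F.\tag{2}$$

No centering, isotropy or symmetry is required. For example, take any vector of norm at most one and add $\mathcal N(0,\rho^2I_r)$ noise, with $\rho\le1$. The result is within total variation distance $N^{-10}$ of an $O(\sqrt r/\rho+\sqrt{\log N})$-regular vector, obtained by multiplying the density by the square of a Lipschitz cutoff.

**Def. 2 (Connectivity).** A matrix $W\in[0,1]^{n_1\times n_2}$ is *$\alpha$-connected* if
$$\operatorname{av}W_{ik}(x_i-y_k)^2\ge\alpha\operatorname{av}(x_i-y_k)^2\qquad\text{for all }x\in\mathbb R^{n_1},\ y\in\mathbb R^{n_2}.$$
A set of entries is $\alpha$-connected if its indicator is.

This is a spectral gap condition on a bipartite graph. If at most a fraction $\beta<1/2$ of each row and column is clipped, the unclipped entries are $(1-2\beta)$-connected (Appendix C).

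Much heavier clipping is allowed. Place the factors evenly on the unit circle, perturb them by at most $\epsilon^2/100$, and let $C=-\cos\epsilon$. Only an $O(\epsilon)$ fraction of the entries is unclipped. For $n\gg1/\epsilon$ they contain a circular band, so $\alpha$ is at least of order $\epsilon^3$.

**Assumption 1 (Observation scheme).**

1. The vectors $u_1,\dots,u_{n_1},v_1,\dots,v_{n_2}$ are independent and $K$-regular.
2. The functions $\pi_{ik}:\mathbb R\to[0,1]$ are deterministic and have total variation at most $K$. Given the factors, each $(i,k)$ belongs to $\Omega$ independently with probability $p\,\pi_{ik}(M_{ik})$.
3. For $(i,k)\in\Omega$ we see $Y_{ik}=g(M_{ik})+E_{ik}$. Given the factors, the $E_{ik}$ are centered, independent of each other and of $\Omega$, and satisfy $\mathbb E\exp(|E_{ik}|/\sigma)\le2$ for some $\sigma\le K$. The case $\sigma=0$ means no noise.
4. The response function $g$ is nondecreasing and $K$-Lipschitz. It has slope at least $1/K$ within distance $2/K$ of an interval $J$.

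The algorithm is given $r,K,p,g,J$ and the observations. It is given neither the laws of the factors nor the functions $\pi_{ik}$.

### 2.2 The theorem

**Theorem 1 (Recovery guarantee).** There is an absolute constant $c$ with the following property. Suppose that Assumption 1 holds and
$$K^c\,\frac{\log N}{n}\le p\le 1.$$
Given $\varepsilon\in(0,1)$, the algorithm of Section 3 runs in time polynomial in $N$ and $\log(1/\varepsilon)$. Outside an event of probability $N^{-5}$, if the matrix $\big(\pi_{ik}(M_{ik})\mathbb 1\{M_{ik}\in J\}\big)$ is $1/K$-connected, then the output satisfies
$$\frac{\|\widehat M-M\|_{\rm F}}{\sqrt{n_1n_2}}\le K^c\sigma\sqrt{\frac{\log N}{pn}}+\varepsilon .$$

The error is measured on all entries, including those that could never have been observed. The proof is in Appendices A and B.

Taking $g(t)=t$, $J=\mathbb R$, $\sigma=0$, and $\pi_{ik}$ the indicator of an interval gives the following.

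**Corollary 1 (Exact recovery for CMC).** Let the factors be independent and $K$-regular. Clip each entry at an arbitrary fixed floor and ceiling, and sample the entries with probability $p\ge K^c\log N/n$. Outside an event of probability $N^{-5}$, if the unclipped entries of $M$ are $1/K$-connected, then $M$ is recovered to any accuracy $\varepsilon$ in time $\operatorname{poly}(N,\log(1/\varepsilon))$. Only the sampled unclipped entries are used, and the thresholds need not be known.

For square matrices and fixed $K$, the sample size $O(n\log n)$ is optimal, since a sample of smaller order leaves some row empty.

Two further cases of Theorem 1 are standard models of ceiling effects.

- **Tobit data.** Let $Y_{ik}=\min\{M_{ik}+\sigma_0\xi_{ik},C\}$ with standard Gaussian $\xi_{ik}$. Then $1/2\le g'\le1$ below $C$, so we may take $J=(-\infty,C-2/K]$ and $\sigma=O(\sigma_0)$.
- **Discrete ratings.** Let $Y_{ik}=1+\#\{l:M_{ik}+\xi_{ik}>b_l\}$, with standard logistic or Gaussian $\xi_{ik}$ and cut points $b_1<\dots<b_L$ at most one apart. We may take $J=[b_1-1,b_L+1]$ once $K$ exceeds a constant multiple of $L$.

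In both cases the entries may be as large as $K^2$, far above the top of the scale, and the error bound remains polynomial in $K$. An unknown selection effect $\pi_{ik}$ may be present as well.

The next statement shows that neither hypothesis can be dropped, and that a new algorithm is needed.

**Prop. 1.** Consider a single ceiling $C$ and $p=1$.

(a) If the factors are independent and regular, and the graph of unclipped entries is disconnected, then almost surely a second matrix of rank at most $r$ has the same clipped version.

(b) There are distinct bounded rank-two matrices with the same clipped version and $1/2$-connected unclipped entries.

(c) Let $n_1=n_2=n$ and $0<\epsilon\le1/4$, with $\epsilon n$ an integer. There is a rank-one model with independent $O(\epsilon^{-1/2})$-regular factors, clipping rate $\epsilon^2$ and $1/2$-connected unclipped entries, in which every minimum trace-norm matrix consistent with the clipped data has relative Frobenius error above $1/5$.

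## 3 The algorithm

Write $\omega_{ik}=p^{-1}\mathbb 1\{(i,k)\in\Omega\}$. Let $G$ be an antiderivative of $g$, and define a convex loss and a cutoff by
$$\mathcal L(X)=\operatorname{av}\omega_{ik}\big(G(X_{ik})-Y_{ik}X_{ik}\big),\qquad \varphi(t)=\big(1-K\operatorname{dist}(t,J)\big)_+ .$$
The parameters $\delta,\tau$ and the step size below are negative powers of $K$. Their absolute exponents are fixed in Appendix B.

**Step 1: Denoising and row features.** Let $A$ minimize $\mathcal L$ subject to $\|A\|_{\max}\le K^2$, and put $w_{ik}=\omega_{ik}\varphi(A_{ik})$. For $m=1,2,3$, find a matrix with entries in $[-K^6,K^6]$ that is nearest in $\|\cdot\|_{\rm sp}$ to $(w_{ik}A_{ik}^m)$. Concatenate the $i$-th rows of these three matrices and divide by $\sqrt{n_2}$. This gives a feature vector $\hat x_i\in\mathbb R^{3n_2}$.

**Step 2: Regularized extrapolation.** Let $\mathcal S$ be the set of positive semidefinite $6n_2\times6n_2$ matrices of trace at most one, and write $|y|_\Theta=(y^\top\Theta y)^{1/2}$. For $z\in\mathbb R^{n_2}$ define
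$$\mathcal R(z)=\min_{\xi}\ \operatorname{av}_k\ \max_{\Theta\in\mathcal S}\ \operatorname{av}_i\,w_{ik}\Big[\big|(\xi_i,\ A_{ik}\xi_i+z_k\hat x_i)\big|_\Theta-\delta^{-3}\big|(\hat x_i,\ A_{ik}\hat x_i)\big|_\Theta^2\Big].\tag{3}$$
The minimum is over $\xi_1,\dots,\xi_{n_1}\in\mathbb R^{3n_2}$ of norm at most $1/\delta$. Since $0\in\mathcal S$, we have $\mathcal R\ge0$. Compute
$$\widehat X\in\mathop{\arg\min}_{\|X\|_{\max}\le K^2}\ \operatorname{av}w_{ik}(X_{ik}-A_{ik})^2+\operatorname{av}_i\mathcal R(X_{i\cdot}).\tag{4}$$

**Step 3: Local refinement.** Let $Q_0/\sqrt{n_2}$ hold the top $r$ right singular vectors of $\widehat X$, and put $P_0=\widehat XQ_0/n_2$. Let $\mathcal D$ be the convex set of factor pairs $(P,Q)$ whose rows have norm at most $K^{24}$ and which satisfy
$$Q^\top Q_0=n_2I_r,\qquad \|P-P_0\|^2+\|Q-Q_0\|^2\le\tau^2.$$
From any point of $\mathcal D$, run projected gradient descent on $\mathcal L(PQ^\top)$ in the metric $\|P\|^2+\|Q\|^2$. After $K^{O(1)}\log(2/\varepsilon)$ iterations, output $\widehat M=PQ^\top$. If $\mathcal D$ is empty, output zero.

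**Running time.** The bracket in (3) is convex in $(z,\xi)$ and concave in $\Theta$. The inner maximum is a semidefinite program. Thus (4), with the vectors $\xi$ as additional variables, minimizes a convex function that can be evaluated in polynomial time.

All the optimization problems in Steps 1 and 2, and the projections in Step 3, are therefore convex, bounded and of polynomial size. The ellipsoid method solves them (Grötschel, Lovász and Schrijver 1988). The proofs need Steps 1 and 2 only to additive accuracy $\eta$, and the projections only to accuracy $\varepsilon^2K^{-O(1)}$.

## 4 Theoretical analysis of the regularizer

Call $(\theta,\theta')$ a *relation* for column $k$ if
$$\theta\cdot\hat x_i+M_{ik}\,\theta'\cdot\hat x_i\approx0$$
on the readable entries of that column. A relation predicts these entries by a ratio of linear functions of the row features. The second term of (3) makes $\Theta$ concentrate on relations. The first term is the derivative of the relation when $M_{ik}$ moves at speed $z_k$ and $\hat x_i$ moves at speed $\xi_i$.

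If $z=Vy$, this motion comes from translating every $u_i$ along $y$. A small translation hardly changes a regular law, so every relation survives it. Conversely, an integration by parts produces relations whose ratio is the true value $u_i\cdot v_k$. They survive only if $z$ is a linear function of $v_k$ on the readable part of each row. Connectivity then forces these linear functions to agree.

**Theorem 2 (The regularizer identifies the row space).** There is an absolute constant $c_1$ with the following property. Suppose that Assumption 1 holds, $\delta\le K^{-c_1}$ and $\eta\le\delta^{32}$. Outside an event of probability $N^{-6}$, the connectivity condition of Theorem 1 implies:

(i) $\mathcal R(Vy)\lesssim\delta^{1/4}$ whenever $|y|\le K$;

(ii) $\|z^\perp\|^2\lesssim\delta^{-1/6}\mathcal R(z)+\delta^{1/12}$ whenever $\|z\|_\infty\le K^2$;

(iii) $\|\widehat X-M\|^2\lesssim\delta^{1/12}$.

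The implied exponents do not depend on $\delta$. The proof is in Appendix A.

## 5 Related work

### 5.1 Matrix completion methods

**Theory.** Under uniform sampling, trace-norm minimization recovers incoherent matrices (Candès and Recht 2009), and its optimal sample size is now known (Hariri 2026; Yan et al. 2026). Lee et al. (2023) analyze it on fixed patterns, under conditions that couple the graph with the coherence. For general patterns and worst-case matrices, completion is hard under a graph coloring conjecture (Hardt et al. 2014). Our factor model includes smoothed analysis in the sense of Spielman and Teng (2004). The theorem of Teshima et al. applies to a fixed matrix and is nearly linear in $r$, so it remains stronger when its hypotheses hold.

**Problem setting.** Liu et al. (2024) study positive semidefinite matrices whose nonnegative entries are all observed. They prove uniqueness and local strong convexity, and verify their assumptions for Gaussian factors with $r\le\frac12\log n$. Their evidence for global convergence is empirical. Mazumdar and Rawat (2018) analyze a likelihood maximizer for rectified data with random biases. Ganti, Balzano and Willett (2015) estimate a monotone transform of a low-rank matrix, but not the matrix itself.

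Bhattacharya and Chatterjee (2022) prove consistency when a single regular, nonvanishing function governs the sampling. Agarwal et al. (2021) remove positivity by using fully observed blocks, which a sparse sample does not supply. We know of no earlier polynomial-time recovery guarantee for general factor laws under heavy clipping.

**Methodology.** The loss $\mathcal L$ is the matching loss of Auer, Herbster and Warmuth (1995). Max-norm constraints for completion are studied by Srebro and Shraibman (2005). Stein's identity (2) is a standard tool for index models when the score is available (Yang, Balasubramanian and Liu 2017). Here the score appears only in the proof. Describing data by its approximately vanishing relations is the idea behind vanishing component analysis (Livni et al. 2013). The bound on the quadratic remainder in Step 3 follows Keshavan, Montanari and Oh (2010).

### 5.2 Ceiling effects and discrete data

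Davenport et al. (2014) and Bhaskar (2016) treat binary and quantized observations. Their constants depend on the flattest part of the link over the whole range of $M$. Davenport et al. show that the resulting exponential dependence cannot be avoided over their class of matrices. Theorem 1 avoids it for regular factors, because the link has to be informative only on a well-connected set of entries.

## 6 Conclusion

For regular factors, connectivity of the readable entries is enough to undo a ceiling, or any entrywise selection effect of bounded variation, in polynomial time. Two questions remain open: the correct dependence on the rank, and patterns chosen by an adversary who sees the whole matrix.

## Appendix A. Proof of Theorem 2

### A.1 Preliminary

Put $q_{ik}=\pi_{ik}\varphi$. This function takes values in $[0,1]$ and has variation at most $K+2$. Define
$$\Pi_{ik}=q_{ik}(M_{ik}),\qquad w^*_{ik}=\omega_{ik}\varphi(M_{ik}),$$
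$$x_i=n_2^{-1/2}\big(\Pi_{ij}M_{ij}^m\big)_{m\le3,\ j\le n_2},\qquad \phi_{ik}=(x_i,\ M_{ik}x_i).$$
Given the factors, $w^*$ has mean $\Pi$. The connectivity hypothesis implies that $\Pi$ is $1/K$-connected. Testing Def. 2 on coordinate vectors shows that all row and column averages of $\Pi$ are then at least $1/K$.

"With high probability" means outside an event of probability $N^{-10}$. We use $O(rN)$ such events and work on their intersection. We never condition on connectivity; it enters only in deterministic deductions. Note that $\sqrt{\log N/n}\le\eta$.

Let $v$ be $K$-regular. Applying (2) to translates of a smooth $F$ with $|F|\le1$ gives $|\mathbb EF(v+h)-\mathbb EF(v)|\le K|h|$. Hence
$$d_{\rm TV}(v,v+h)\le K|h|,\qquad \mathbb P(|e\cdot v-t_0|\le t)\le2Kt\quad\text{for }|e|=1.\tag{5}$$
The second bound is the first one applied to a half-space.

### A.2 Concentration properties

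We use the matrix Bernstein inequality (Tropp 2012, Theorem 6.2). Let $X_j$ be independent centered symmetric $d\times d$ matrices with $\pm\mathbb EX_j^m\preceq\frac{m!}2R^{m-2}B_j^2$ for all $m\ge2$, and put $\nu=\|\sum_jB_j^2\|_{\rm op}$. Then
$$\mathbb P\Big(\Big\|\sum_jX_j\Big\|_{\rm op}\ge t\Big)\le2d\exp\Big(-\frac{t^2}{2\nu+2Rt}\Big).$$
If $\|X_j\|_{\rm op}\le R$, one may take $B_j^2=\mathbb EX_j^2$. Rectangular matrices are handled by symmetric dilation.

**Lemma 1 (Sampling).** Given the factors, each of the following holds with high probability.

(a) All row and column averages of $\omega$ are at most $2$. Also $\|\omega-(\pi_{ik}(M_{ik}))\|_{\rm sp}\lesssim\eta$ and $\|\omega\odot E\|_{\rm sp}\lesssim\sigma\eta$.

(b) For a fixed $H$ with $\|H\|_\infty\lesssim1$, we have $\|H\odot(w^*-\Pi)\|_{\rm sp}\lesssim\eta$.

(c) For fixed symmetric matrices $H_{ik}$ of size at most $N^2$ and norm $\lesssim1$, we have $\max_k\|\operatorname{av}_i(w^*_{ik}-\Pi_{ik})H_{ik}\|_{\rm op}\lesssim\eta$.

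*Proof.* For the $\|\cdot\|_{\rm sp}$ bounds, sum over single entries. The parameters are $R\lesssim1/p$ and $\nu\lesssim\max(n_1,n_2)/p$, multiplied by $\sigma$ and $\sigma^2$ in the case of the noise. For the averages in (a) and (c), both $R$ and $\nu$ are $\lesssim1/(pn)$. ∎

By (b) and (1), for all $X$ simultaneously,
$$|\operatorname{av}(w^*_{ik}-\Pi_{ik})X_{ik}|\lesssim\eta\|X\|_{\max}.\tag{6}$$

**Lemma 2 (Spread).** With high probability, for all $y\in\mathbb R^r$ and all weights $c_k\in[0,1]$ with $\operatorname{av}_kc_k\ge1/(2K^2)$,
$$\operatorname{av}_kc_k(y\cdot v_k)^2\ge K^{-20}|y|^2.$$
The same holds for the $u_i$.

*Proof.* Take a $1/(32K^4)$-net of the unit sphere of size at most $(96K^4)^r$. For a net point $e$, (5) gives $\mathbb P(|e\cdot v_k|\le1/(16K^3))\le1/(8K^2)$. By Hoeffding's inequality, the fraction of such $k$ exceeds $1/(4K^2)$ with probability at most $\exp(-n/(32K^4))$. Take a union bound over the net.

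For every unit $y$, it follows that $|y\cdot v_k|>1/(32K^3)$ outside a fraction $1/(4K^2)$ of the indices. The weighted average is therefore at least $2^{-12}K^{-8}\ge K^{-20}$. ∎

We next introduce shifted copies of the rows. They are used only in the analysis. Let $e_1,\dots,e_r$ be the standard basis. By (5) and maximal coupling, we can draw $u_i^l$ from $u_i$, using fresh randomness, so that

- $u_i^l$ has the same law as $u_i$;
- $u_i^l=u_i+\delta e_l$ with probability at least $1-K\delta$.

Call row $i$ *coupled* if the equality holds for every $l$. A superscript $l$ marks a quantity computed with $u_i^l$ in place of $u_i$. The arrays $H$ in Lemma 1 may depend on these copies.

**Lemma 3 (Shifted copies).** Let $\eta\le\delta$. Given $V$, each of the following holds with high probability.

(a) For every $k$,
$$\operatorname{av}_i\Big(\mathbb 1\{i\text{ is not coupled}\}+\sum_l|\Pi^l_{ik}-\Pi_{ik}|\Big)\lesssim\delta.$$

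(b) Let $H_i(u)$ be fixed functions whose values are symmetric matrices of size at most $N^2$ and norm $\lesssim1$. Then $\|\operatorname{av}_i(H_i(u_i^l)-H_i(u_i))\|_{\rm op}\lesssim\eta$.

*Proof.* For a monotone $q$, the difference $q((u_i+\delta e_l)\cdot v_k)-q(u_i\cdot v_k)$ has a fixed sign. By (5), its expected absolute value is at most $K\delta$ times the variation of $q$. The Jordan decomposition extends this bound to $q_{ik}$. So the independent terms in (a) have mean $\lesssim\delta$, and Hoeffding's inequality applies. Part (b) is Bernstein's inequality for independent centered terms. ∎

### A.3 From local to global linearity

For a weight matrix $W$ define
$$D_W(z)=\operatorname{av}_i\ \min_{a\in\mathbb R^r}\operatorname{av}_kW_{ik}(z_k-a\cdot v_k)^2 .$$

**Lemma 4.** For all $z$ we have $\|z^\perp\|^2\lesssim D_\Pi(z)$. Moreover, if $0\le W\le\Pi$ and $\operatorname{av}_i(\Pi_{ik}-W_{ik})\le\beta$ for every $k$, then
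$$\|z^\perp\|^2\lesssim D_W(z)+\beta\|z\|^2.$$

*Proof.* Let $a_i$ be the minimizers for $\Pi$, with mean $\bar a$, and put $o_{ii'}=\operatorname{av}_k\Pi_{ik}\Pi_{i'k}$. Let $y_k$ be the mean of the $a_i$ under the weights $\Pi_{\cdot k}$. Since column averages are at least $1/K$, the pairwise formula for a variance gives
$$\operatorname{av}\Pi_{ik}|a_i-y_k|^2\le\tfrac K2\operatorname{av}_{i,i'}o_{ii'}|a_i-a_{i'}|^2 .$$
By Def. 2, applied to each coordinate, the left side is at least $\frac1{2K}\operatorname{av}_{i,i'}|a_i-a_{i'}|^2$. Subtracting the contribution of pairs with $o_{ii'}<1/(2K^2)$ gives
$$\operatorname{av}_{i,i'}|a_i-a_{i'}|^2\le2K^2\operatorname{av}_{i,i'}\mathbb 1\{o_{ii'}\ge\tfrac1{2K^2}\}\,|a_i-a_{i'}|^2 .$$
For each remaining pair, Lemma 2 gives
$$K^{-20}|a_i-a_{i'}|^2\le\operatorname{av}_k\Pi_{ik}\Pi_{i'k}\big((a_i-a_{i'})\cdot v_k\big)^2\le2\sum_{j\in\{i,i'\}}\operatorname{av}_k\Pi_{jk}(z_k-a_j\cdot v_k)^2 .$$
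Hence $\operatorname{av}_i|a_i-\bar a|^2\lesssim D_\Pi(z)$. The first claim follows from
$$K^{-1}\|z-V\bar a\|^2\le\operatorname{av}\Pi_{ik}(z_k-\bar a\cdot v_k)^2\le2D_\Pi(z)+2K^2\operatorname{av}_i|a_i-\bar a|^2.$$

For the second claim, consider rows with $\operatorname{av}_kW_{ik}\ge1/(2K)$. By Lemma 2, their minimizers for $W$ satisfy $|a_i|^2\le K^{20}\|z\|^2$. Using these minimizers with the weights $\Pi$ costs at most an additional
$$2\operatorname{av}(\Pi_{ik}-W_{ik})\big(z_k^2+K^{22}\|z\|^2\big)\lesssim\beta\|z\|^2.$$
The other rows form a fraction at most $2K\beta$, and on each of them the choice $a=0$ costs at most $\|z\|^2$. Thus $D_\Pi(z)\le D_W(z)+K^{O(1)}\beta\|z\|^2$. ∎

### A.4 Main lemma

The following lemma expresses $u_i$ as a ratio of linear functions of $x_i$. The linear functions are the same for all rows, whatever the mechanisms $\pi_{ik}$ are.

**Lemma 5 (The true relations).** With high probability there are linear maps $S_l:\mathbb R^{3n_2}\to\mathbb R^r$ and vectors $\lambda_l\in\mathbb R^{3n_2}$, for $0\le l\le r$, all of norm $\lesssim1$, such that for every $i$,
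$$|S_lx_i-(\lambda_l\cdot x_i)u_i|\lesssim\sqrt\eta\quad\text{for all }l,\qquad \max_l|\lambda_l\cdot x_i|\gtrsim\operatorname{av}_j\Pi_{ij}M_{ij}^2 .$$

*Proof.* Fix $u$, let $v$ be regular with score $s$, and put $t=u\cdot v$. For a polynomial $\psi(v)$ write $\psi^\sharp=\psi s-\nabla\psi$. For smooth $h$, (2) gives
$$\mathbb E[\psi^\sharp\,t\,h(t)]=u\,\mathbb E\big[\psi\,(h(t)+th'(t))\big],\qquad \mathbb E\big[(v\cdot\psi^\sharp-r\psi)h(t)\big]=\mathbb E[\psi\,t\,h'(t)].$$
The second identity is the sum over $m$ of the $m$-th coordinate of (2) for $F=v_m\psi h(t)$. Eliminating $h'$, we obtain
$$\mathbb E[\psi^\sharp\,t\,h(t)]=u\ \mathbb E\big[(v\cdot\psi^\sharp-(r-1)\psi)\,h(t)\big].\tag{7}$$
Both sides integrate $h$ against finite measures on the line. Hence (7) holds for every Borel $h$ that is bounded on the range of $t$.

Put $\gamma=s\cdot v-r+1$. Use (7) first with $\psi=1$ and $h=t^2q(t)$, and then with $\psi=v_l$ and $h=tq(t)$. For any bounded $q$ this gives
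$$\mathbb E\big[q(t)\big(s\,t^3-\gamma t^2u\big)\big]=0,\qquad \mathbb E\big[q(t)\big((v_ls-e_l)t^2-(\gamma-1)v_l\,t\,u\big)\big]=0.\tag{8}$$

Let $s_j$ be the score of $v_j$, replaced by zero when its norm exceeds $\eta^{-1/2}$. The expected norm of the removed part is at most $K^2\sqrt\eta$. Put $\gamma_j=s_j\cdot v_j-r+1$. For $x=(x^{(1)},x^{(2)},x^{(3)})$ and $1\le l\le r$, define
$$\begin{aligned}S_0x&=n_2^{-1/2}\sum_js_j\,x^{(3)}_j,&\qquad\lambda_0\cdot x&=n_2^{-1/2}\sum_j\gamma_j\,x^{(2)}_j,\\ S_lx&=n_2^{-1/2}\sum_j(v_{jl}s_j-e_l)\,x^{(2)}_j,&\lambda_l\cdot x&=n_2^{-1/2}\sum_j(\gamma_j-1)v_{jl}\,x^{(1)}_j.\end{aligned}$$
Hoeffding's inequality gives $\operatorname{av}_j|s_j|^2\lesssim1$, which bounds the norms.

Given $U$, the vector $S_lx_i-(\lambda_l\cdot x_i)u_i$ is an average over $j$ of independent terms of size $\lesssim\eta^{-1/2}$. By (8) with $q=q_{ij}$, each term has mean of norm $\lesssim\sqrt\eta$. Hoeffding's inequality proves the first bound. The second follows from the exact identity
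$$\lambda_0\cdot x_i-\sum_{l=1}^ru_{il}\,(\lambda_l\cdot x_i)=\operatorname{av}_j\Pi_{ij}M_{ij}^2.\qquad∎$$

### A.5 Removing the errors of Step 1

Let $\mathcal R^*$ be defined by (3) with $(w^*,M,x_i)$ in place of $(w,A,\hat x_i)$.

**Lemma 6.** Simultaneously for all functions $f_{ik}$ that are bounded by $L$ and $L$-Lipschitz on $[-K^2,K^2]$,
$$\operatorname{av}\big|w_{ik}f_{ik}(A_{ik})-w^*_{ik}f_{ik}(M_{ik})\big|\lesssim L\sqrt\eta.\tag{9}$$
Moreover, $|\mathcal R(z)-\mathcal R^*(z)|\lesssim\delta$ whenever $\|z\|_\infty\le K^2$.

*Proof.* **(Denoising.)** Since $G$ is convex and $g$ is $K$-Lipschitz,
$$G(t')-G(t)-g(t)(t'-t)\ge\frac{(g(t')-g(t))^2}{2K}.$$
The matrix $M$ is feasible in Step 1, so $\mathcal L(A)\le\mathcal L(M)+\eta$. By (1) and Lemma 1(a),
$$\operatorname{av}\omega_{ik}\big(g(A_{ik})-g(M_{ik})\big)^2\le2K\big(\operatorname{av}\omega_{ik}E_{ik}(A_{ik}-M_{ik})+\eta\big)\lesssim\eta .$$
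The slope assumption gives
$$|g(t')-g(t)|\ge K^{-1}\min\{|t'-t|,K^{-1}\}\qquad\text{if }\varphi(t)>0.\tag{10}$$
For $t,t'\in[-K^2,K^2]$, either $\varphi(t)=\varphi(t')=0$ or (10) gives $|t-t'|\lesssim|g(t)-g(t')|$. In both cases $|(\varphi f_{ik})(t')-(\varphi f_{ik})(t)|\lesssim L|g(t')-g(t)|$. Cauchy–Schwarz now yields (9).

**(Features.)** Fix $m\le3$ and let $H_{ik}=w_{ik}A_{ik}^m-w^*_{ik}M_{ik}^m$. Then $|H_{ik}|\lesssim\omega_{ik}$, and $\operatorname{av}|H_{ik}|\lesssim\eta^{1/2}$ by (9).

On the rows with $\operatorname{av}_k|H_{ik}|\le\eta^{1/4}$, the Schur test bounds the $\|\cdot\|_{\rm sp}$ norm of $H$ by $K^{O(1)}\eta^{1/8}$. The other rows form a fraction $\lesssim\eta^{1/4}$. By Lemma 1(a), the restriction of $\omega$ to them has $\|\cdot\|_{\rm sp}$ norm $\lesssim\eta^{1/8}$, and hence so does that of $H$.

Together with Lemma 1(b), this shows that $(\Pi_{ik}M_{ik}^m)$ is within $K^{O(1)}\eta^{1/8}$ of $(w_{ik}A_{ik}^m)$. The former matrix is a candidate in Step 1. By the triangle inequality, $d_i=\hat x_i-x_i$ satisfies
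$$|d_i|\lesssim1,\qquad\|\operatorname{av}_id_id_i^\top\|_{\rm op}\lesssim\eta^{1/4}.$$

**(The regularizer.)** Fix $z$, $\xi$ and matrices $\Theta_k\in\mathcal S$. By (9), replacing $(w,A)$ by $(w^*,M)$ changes the objective in (3) by $\lesssim\delta^{-3}\sqrt\eta$.

The array $|(d_i,0)|^2_{\Theta_k}$ is the inner product of a bounded matrix depending on $i$ with a bounded matrix depending on $k$. Its max-norm is therefore $\lesssim1$. By (6) and $\Pi\le1$,
$$\operatorname{av}w^*_{ik}|(d_i,0)|_{\Theta_k}^2\lesssim\eta+\|\operatorname{av}_id_id_i^\top\|_{\rm op}\lesssim\eta^{1/4}.$$
The same holds for $(0,d_i)$. By Cauchy–Schwarz, replacing $\hat x_i$ by $x_i$ changes the objective by $\lesssim\delta^{-3}\eta^{1/8}\le\delta$. These bounds are uniform, so they pass through the maximum and the minimum. ∎

### A.6 Proof of Theorem 2

By Lemma 6, it suffices to prove (i) and (ii) for $\mathcal R^*$. Write $\dot\phi_{ik}=(\xi_i,\ M_{ik}\xi_i+z_kx_i)$.

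**(i) Vectors in the row space pass the test.** Call row $i$ *good* if it is coupled and $\sum_l\operatorname{av}_k|\Pi_{ik}^l-\Pi_{ik}|\le\sqrt\delta$. By Lemma 3(a), the fraction of bad rows is $\lesssim\sqrt\delta$. On good rows, $|x_i^l-x_i|\lesssim\delta^{1/4}$.

Put $\xi_i^l=(x_i^l-x_i)/\delta$ on good rows and $\xi_i^l=0$ on bad rows. For $z=Vy$ choose $\xi_i=\sum_ly_l\xi_i^l$. This is admissible because $|\xi_i|\le K^{O(1)}\delta^{-3/4}\le1/\delta$. Then $\dot\phi_{ik}=\sum_ly_l\dot\phi^l_{ik}$, where $\dot\phi^l_{ik}=(\xi_i^l,\ M_{ik}\xi_i^l+v_{kl}x_i)$. On good rows,
$$\dot\phi_{ik}^l=\frac{\phi^l_{ik}-\phi_{ik}}\delta-\big(0,\ v_{kl}(x_i^l-x_i)\big),\qquad|\dot\phi^l_{ik}|\lesssim\delta^{-3/4}.$$
On bad rows, $|\dot\phi^l_{ik}|\lesssim1$.

Let $h^l_{ik}=\min\{1,\Pi_{ik}^l/\Pi_{ik}\}$, with value one if $\Pi_{ik}=0$. Use the identity above with weight $h^l_{ik}$ and the norm bound with weight $1-h^l_{ik}$. For every $\Theta\in\mathcal S$,
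$$|\dot\phi^l_{ik}|_\Theta\lesssim\delta^{-1}h^l_{ik}\big(|\phi_{ik}|_\Theta+|\phi^l_{ik}|_\Theta\big)+\kappa^l_{ik},\tag{11}$$
where
$$\kappa^l_{ik}=\delta^{1/4}+\delta^{-3/4}(1-h^l_{ik})+\mathbb 1\{i\text{ is bad}\}.$$
Since $\Pi_{ik}(1-h_{ik}^l)\le|\Pi_{ik}-\Pi^l_{ik}|$, Lemmas 1 and 3(a) give $\operatorname{av}w^*_{ik}\kappa^l_{ik}\lesssim\delta^{1/4}$.

Put $L_k(\Theta)=\operatorname{av}_iw^*_{ik}|\phi_{ik}|^2_\Theta$. For all $k$ and $\Theta$,
$$\begin{aligned}\operatorname{av}_iw^*_{ik}h^l_{ik}|\phi^l_{ik}|_\Theta^2&\le\operatorname{av}_i\Pi^l_{ik}|\phi^l_{ik}|_\Theta^2+K^{O(1)}\eta\\&\le\operatorname{av}_i\Pi_{ik}|\phi_{ik}|_\Theta^2+K^{O(1)}\eta\\&\le L_k(\Theta)+K^{O(1)}\eta .\end{aligned}$$
The first line uses Lemma 1(c) and $\Pi_{ik}h^l_{ik}\le\Pi^l_{ik}$. The second uses Lemma 3(b) for $\Pi_{ik}\phi_{ik}\phi_{ik}^\top$, which is a function of $u_i$ once $V$ is given. The third uses Lemma 1(c) again.

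By (11) and Cauchy–Schwarz, the expression maximized in column $k$ is at most
$$K^{O(1)}\Big(\delta^{-1}\sqrt{L_k(\Theta)}+\delta^{-1}\sqrt\eta+\sum_l\operatorname{av}_iw^*_{ik}\kappa^l_{ik}\Big)-\delta^{-3}L_k(\Theta).$$
For every $L\ge0$ we have $K^{O(1)}\delta^{-1}\sqrt L-\delta^{-3}L\lesssim\delta$. Averaging over $k$ proves (i).

**(ii) Vectors that pass the test are near the row space.** Let $\xi$ attain the minimum in $\mathcal R^*(z)$. Put
$$\theta_{kl}=(S_l^\top v_k,\ -\lambda_l),\qquad\Theta_k=K^{-c'}\sum_{l=0}^r\theta_{kl}\theta_{kl}^\top,$$
where the absolute constant $c'$ is chosen so that $\Theta_k\in\mathcal S$. Since $M_{ik}=u_i\cdot v_k$,
$$\begin{aligned}\theta_{kl}\cdot\phi_{ik}&=v_k\cdot\big(S_lx_i-(\lambda_l\cdot x_i)u_i\big),\\ \theta_{kl}\cdot\dot\phi_{ik}&=v_k\cdot\big(S_l\xi_i-(\lambda_l\cdot\xi_i)u_i\big)-(\lambda_l\cdot x_i)\,z_k .\end{aligned}$$
The first line and Lemma 5 give $|\phi_{ik}|_{\Theta_k}^2\lesssim\eta$. By Lemmas 5 and 2, each row has an index $l$ with $|\lambda_l\cdot x_i|\gtrsim|u_i|^2$. The second line then provides a vector $a_i$, independent of $k$, with
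$$|\dot\phi_{ik}|_{\Theta_k}\gtrsim|u_i|^2\,|z_k-a_i\cdot v_k|.$$

Let $I=\{i:|u_i|\ge\delta^{1/12}\}$. By (5) and Hoeffding's inequality, with high probability the fraction of rows outside $I$ is $\lesssim\delta^{1/12}$. Substituting $\Theta_k$ in $\mathcal R^*$ gives
$$\operatorname{av}\mathbb 1\{i\in I\}\,w^*_{ik}|z_k-a_i\cdot v_k|\lesssim\delta^{-1/6}\big(\mathcal R^*(z)+\delta\big).$$
The array $F_{ik}=\mathbb 1\{i\in I\}(z_k-a_i\cdot v_k)/(1+|a_i|)$ has max-norm $\lesssim1$. In particular $F_{ik}^2\lesssim|F_{ik}|$. By (1) and (6),
$$\operatorname{av}\Pi_{ik}F_{ik}^2\lesssim\delta^{-1/6}\big(\mathcal R^*(z)+\delta\big).$$

For $i\in I$, we claim that the $i$-th term of $D_\Pi(z)$ is $\lesssim\operatorname{av}_k\Pi_{ik}F_{ik}^2$. This is immediate if $|a_i|\le2K^{12}$. Otherwise Lemma 2 gives
$$\big(\operatorname{av}_k\Pi_{ik}(z_k-a_i\cdot v_k)^2\big)^{1/2}\ge K^{-10}|a_i|-K^2\ge\tfrac12K^{-10}|a_i|.$$
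Then $\operatorname{av}_k\Pi_{ik}F_{ik}^2\gtrsim1$, while every term of $D_\Pi(z)$ is at most $K^4$. This proves the claim.

Therefore $D_\Pi(z)\lesssim\delta^{-1/6}\mathcal R^*(z)+\delta^{1/12}$, and Lemma 4 gives (ii).

**(iii) Finishing the proof.** By (i), and by (9) with $f_{ik}(t)=(M_{ik}-t)^2$, the objective of (4) at $M$ is $\lesssim\delta^{1/4}$. Both of its terms are nonnegative, so both obey this bound at $\widehat X$. Apply (9) with $f_{ik}(t)=(\widehat X_{ik}-t)^2$, and then (6), to obtain
$$\operatorname{av}\Pi_{ik}(\widehat X_{ik}-M_{ik})^2\lesssim\delta^{1/4}.$$
Write row $i$ of $\widehat X$ as $Vy_i+z_i^\perp$. By (ii), $\operatorname{av}_i\|z_i^\perp\|^2\lesssim\delta^{1/12}$. Hence $\operatorname{av}\Pi_{ik}((y_i-u_i)\cdot v_k)^2\lesssim\delta^{1/12}$. Lemma 2 gives $\operatorname{av}_i|y_i-u_i|^2\lesssim\delta^{1/12}$, and (iii) follows. ∎

## Appendix B. Proof of Theorem 1

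### B.1 The readable entries control the tangent space

Let $T=\{aV^\top+Ub^\top\}$ be the tangent space at $M$. Teshima et al. assume that the unclipped entries control $T$. Here this follows from connectivity.

**Lemma 7.** Suppose that $\eta\le K^{-c_2}$ for a large absolute $c_2$. Outside an event of probability $N^{-6}$, if $\Pi$ is $1/K$-connected, then
$$\operatorname{av}w^*_{ik}Z_{ik}^2\gtrsim\|Z\|^2\qquad\text{for all }Z\in T.$$

*Proof.* **(The weights $\Pi$.)** Write $Z_{ik}=a_i\cdot v_k+u_i\cdot b_k$. After changing $a$, we may assume that the columns $b_{\cdot l}$ are orthogonal to those of $V$. Put $\mathcal E=\operatorname{av}\Pi_{ik}Z_{ik}^2$ and
$$\mathcal Q_i(u;b)=\min_{a\in\mathbb R^r}\operatorname{av}_k\,q_{ik}(u\cdot v_k)\,(a\cdot v_k+u\cdot b_k)^2 .$$
For $|u|\le K$, this is a quadratic form in $b$ lying between $0$ and $K^2\|b\|^2$. Also $\operatorname{av}_i\mathcal Q_i(u_i;b)\le\mathcal E$.

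Take new shifted copies, with a shift $\delta_0\ge\eta$ in place of $\delta$. By Lemma 3(b), for all $b$ simultaneously,
$$\operatorname{av}_i\mathcal Q_i(u_i^l;b)\le\mathcal E+K^{O(1)}\eta\|b\|^2.$$
Let $W_{ik}=\mathbb 1\{i\text{ is coupled}\}\min\{\Pi_{ik},\Pi_{ik}^l\}$. On a coupled row, the optimal residuals for $u_i^l$ and $u_i$ differ by $\delta_0b_{kl}$ plus a linear function of $v_k$. Consequently
$$\delta_0^2\,D_W(b_{\cdot l})\le2\operatorname{av}_i\big(\mathcal Q_i(u_i;b)+\mathcal Q_i(u_i^l;b)\big)\lesssim\mathcal E+\eta\|b\|^2 .$$
By Lemma 3(a), the second part of Lemma 4 applies with $\beta\lesssim\delta_0$. Summing over $l$ gives
$$\|b\|^2\lesssim\delta_0^{-2}\mathcal E+\big(\delta_0+\eta\delta_0^{-2}\big)\|b\|^2 .$$

Fix $\delta_0=K^{-c_0}$ with $c_0$ large, and require $\eta\le\delta_0^3$. The last term is absorbed, so $\|b\|^2\lesssim\mathcal E$. By Lemma 2,
$$\|a\|^2\lesssim\operatorname{av}\Pi_{ik}(a_i\cdot v_k)^2\lesssim\mathcal E+\|b\|^2.$$
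Thus $\|Z\|^2\lesssim\mathcal E$.

**(The weights $w^*$.)** Let $Z^{ik}$ be the orthogonal projection onto $T$ of the $(i,k)$ matrix unit. Lemma 2 gives $U^\top U\succeq K^{-20}n_1I_r$ and $V^\top V\succeq K^{-20}n_2I_r$, so $\|Z^{ik}\|_{\rm F}^2\lesssim1/n$. Moreover, $\sum_{i,k}Z^{ik}\otimes Z^{ik}$ is the projection onto $T$.

Given the factors, Bernstein's inequality applies to $\sum_{i,k}(w^*_{ik}-\Pi_{ik})Z^{ik}\otimes Z^{ik}$ with $R,\nu\lesssim1/(pn)$. Hence $|\operatorname{av}(w^*_{ik}-\Pi_{ik})Z_{ik}^2|\lesssim\eta\|Z\|^2$ on $T$. This error is absorbed when $c_2$ is large. ∎

### B.2 Convergence of Step 3

The constants are chosen in the following order.

1. Lemma 7 fixes its implied exponent.
2. We take $\tau$ to be a small enough power of $1/K$ for the estimates below.
3. We take $\delta\le\tau$ to be a small enough power of $1/K$ that Theorem 2 gives $\|\widehat X-M\|\le\tau^2$.
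4. We take $c$ large enough that $\eta\le\min\{\delta^{32},K^{-c_2}\}$. In particular $\eta\le\tau^2$.

**(The set $\mathcal D$ contains a factorization of $M$.)** The matrix $P_0Q_0^\top$ is a best rank-$r$ approximation of $\widehat X$, so $\|P_0Q_0^\top-M\|\le2\tau^2$. Put $P_*=MQ_0/n_2$. Its rows have norm at most $K^2$, and $\|P_*-P_0\|\le\tau^2$. Since $P_*Q_0^\top$ is the orthogonal projection of $M$ onto the matrices of the form $PQ_0^\top$, we also have $\|P_*Q_0^\top-M\|\le2\tau^2$.

By Lemma 2, the $r$-th singular value of $M$ is at least $K^{-20}\sqrt{n_1n_2}$. Hence that of $P_*$ is at least $K^{-21}\sqrt{n_1}$. So $P_*$ spans the column space of $M$, and $M=P_*Q_*^\top$ for a unique $Q_*$, whose rows have norm at most $K^{23}$. Multiplying this equation by $Q_0$ gives $Q_*^\top Q_0=n_2I_r$. Finally,
$$\|Q_*-Q_0\|\le K^{21}\|P_*(Q_*-Q_0)^\top\|\le2K^{21}\tau^2 .$$
Therefore $(P_*,Q_*)\in\mathcal D$.

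**(The linear term dominates.)** For $(P,Q)\in\mathcal D$ put
$$a=P-P_*,\qquad b=Q-Q_*,\qquad\varrho^2=\|a\|^2+\|b\|^2\le4\tau^2 .$$
Then $\Delta=PQ^\top-M=Z+ab^\top$, where $Z=aQ_*^\top+P_*b^\top\in T$. Since $b^\top Q_0=0$, we have $a=ZQ_0/n_2$. Thus $\|a\|\le\|Z\|$, and then $\|b\|\lesssim\|P_*b^\top\|\lesssim\|Z\|$. Lemma 7 gives
$$\operatorname{av}w^*_{ik}Z_{ik}^2\gtrsim\varrho^2 .$$

Write $\|X\|_\omega^2=\operatorname{av}\omega_{ik}X_{ik}^2$. Lemma 1(a) and the row bounds give $\|Z\|_\omega\lesssim\varrho$. They also give
$$\|ab^\top\|_\omega^2\le\operatorname{av}\omega_{ik}|a_i|^2|b_k|^2\le\|a\|^2\|b\|^2+K^{O(1)}\eta\big(\operatorname{av}_i|a_i|^4\operatorname{av}_k|b_k|^4\big)^{1/2}\lesssim\tau^2\varrho^2 .$$
Since $w^*\le\omega$ and $\tau$ is small, we conclude that
$$\operatorname{av}w^*_{ik}\Delta_{ik}^2\gtrsim\varrho^2,\qquad\|\Delta\|_\omega\lesssim\varrho .$$

**(Contraction.)** Let $\Gamma$ be the gradient of $\mathcal L(PQ^\top)$, and put $H_{ik}=g(M_{ik}+\Delta_{ik})-g(M_{ik})$. For any direction $(a',b')$,
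$$\langle\Gamma,(a',b')\rangle=\operatorname{av}\omega_{ik}(H_{ik}-E_{ik})\,\big(a'Q^\top+Pb'^\top\big)_{ik}.$$
The part involving $E$ has absolute value at most $\|\omega\odot E\|_{\rm sp}(\|a'\|\|Q\|+\|P\|\|b'\|)$. Since $|H_{ik}|\le K|\Delta_{ik}|$, Cauchy–Schwarz and Lemma 1(a) give $\|\Gamma\|\lesssim\varrho+\sigma\eta$.

In the direction $(a,b)$, the last factor equals $\Delta+ab^\top$. Monotonicity of $g$, inequality (10) and $|\Delta_{ik}|\lesssim1$ give $H_{ik}\Delta_{ik}\gtrsim\varphi(M_{ik})\Delta_{ik}^2$. Therefore
$$\langle\Gamma,(a,b)\rangle\ge K^{-O(1)}\varrho^2-K^{O(1)}\tau\varrho^2-K^{O(1)}\sigma\eta\varrho .$$
For small $\tau$, there is thus an absolute power $\Lambda\ge2$ of $K$ such that, throughout $\mathcal D$,
$$\langle\Gamma,(a,b)\rangle\ge\varrho^2/\Lambda-\Lambda\sigma^2\eta^2,\qquad\|\Gamma\|^2\le\Lambda(\varrho^2+\sigma^2\eta^2).$$

Use the step size $\Lambda^{-2}$. Projection onto $\mathcal D$ does not increase the distance to $(P_*,Q_*)$, so
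$$\varrho_{t+1}^2\le(1-\Lambda^{-3})\varrho_t^2+3\sigma^2\eta^2 .$$
It follows that $\varrho_t^2\le e^{-t/\Lambda^3}+3\Lambda^3\sigma^2\eta^2$. Computing each projection only to accuracy $\varepsilon'$ adds $O(\Lambda^3\varepsilon')$. Since $\|PQ^\top-M\|\lesssim\varrho$, Theorem 1 follows from Theorem 2, Lemma 7 and the union bound. ∎

## Appendix C. Proof of Prop. 1

We first prove the claim made after Def. 2. Add a common constant to $x$ and $y$ so that their means are opposite. Then $\operatorname{av}(x_i-y_k)^2\ge\operatorname{av}_ix_i^2+\operatorname{av}_ky_k^2$. A set containing at most a fraction $\beta$ of each row and column contributes at most $2\beta(\operatorname{av}_ix_i^2+\operatorname{av}_ky_k^2)$ to the left side. Its complement is therefore $(1-2\beta)$-connected.

**(a)** By (5), almost surely no entry equals $0$ or $C$. Take one connected component. Multiply its row factors by $t$ and divide its column factors by $t$. Only entries between this component and the rest change, and they lie strictly above $C$. For $t\ne1$ close to one, we obtain a different matrix with the same clipped version.

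**(b)** Split the rows and the columns in the ratio $3:1$. Fill the four blocks with the constants $\begin{pmatrix}0&1\\1&t\end{pmatrix}$, and let $C=2$. Every $t\in[3,4]$ gives rank two and the same clipped matrix. At most a quarter of each row and column is clipped.

**(c)** Fix a set $S$ of $\epsilon n$ indices and let $C=1/2$. Draw $u_i$ and $v_i$ from $[1,2]$ for $i\in S$, and from $[0,\sqrt\epsilon/8]$ otherwise, using squared-sine densities. On an interval of length $\ell$, such a density has Fisher information $O(\ell^{-2})$. Exactly the block $S\times S$ is clipped.

We have $|u_{S^c}|\le|u_S|/8$ and $|v_{S^c}|\le|v_S|/8$. Halving the clipped block gives a matrix consistent with the data. By the triangle inequality over the four blocks, its trace-norm is at most
$$\Big(\frac12+\frac18+\frac18+\frac1{64}\Big)|u_S||v_S|\le\frac{49}{64}\|M\|_{\rm F}.$$
Any trace-norm minimizer $X$ therefore satisfies $\|X\|_{\rm F}\le\frac{49}{64}\|M\|_{\rm F}$. Hence $\|X-M\|_{\rm F}\ge\frac{15}{64}\|M\|_{\rm F}>\frac15\|M\|_{\rm F}$. ∎
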